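# Finite-Time Stabilization of Parabolic Systems by Sign Feedback on Moving Actuators: A Pursuit–Evasion Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pointwise sign feedback is known to bring the perturbed heat equation to rest in finite time when it acts on the whole domain. We determine when the same feedback works on a small moving support. First, suppose that the actuated space-time region contains a neighborhood of a compact set that meets every continuous path in the domain by time $T$. We prove that the state then vanishes at time $T$, despite bounded matched perturbations, for coercive parabolic systems of any order with bounded measurable coefficients. The gain must exceed the perturbation bound by a multiple of the initial norm. With an additional superlinear term, one choice of gains serves all initial states. Second, for scalar linear second-order equations, we prove a converse: if one path keeps a positive distance from the actuators, positive initial states survive for all gains. For ball-shaped actuators this gives a formula for the critical radius, and only equality is left undecided. The results are applied to the heat equation and to planar Navier–Stokes flow with a free-slip boundary condition.

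**Keywords:** Finite-time stabilization; moving actuators; set-valued feedback; matched perturbations; pursuit–evasion; heat equation.

## I. Introduction

Fenza, Labbadi and Ouzahra [1] proved that the closed loop $y_t-\Delta y+\rho\operatorname{sign}(y)\ni f$ reaches zero in finite time if the gain $\rho$ exceeds the bound on the perturbation $f$. This feedback is bounded, uses no model of the plant, and measures the state only where it acts. Its drawback is that it acts everywhere. The abstract results of [1], [2] have the same restriction, in the form of the coercivity of $BB^*$. Here we ask how much actuation the sign feedback really needs.

For fixed boundary or localized actuators, finite-time stabilization of the heat equation was obtained in [3], [4]. Those feedbacks are computed from the model and the full state, have gains that blow up in time, and are designed without perturbations. Rapid exponential stabilization under localized disturbances is studied in [5]. Extinction results for degenerate absorption, such as [6], allow the coefficient of the feedback to vanish, but not on an open set.

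Moving actuators have been used for controllability [7], [8] and for exponential stabilization [9]. The work closest to ours concerns the linear periodic operator $\partial_t-\Delta+k\,a(t,x)$. Daners and Thornett [10] and López-Gómez [11] relate the boundedness of its principal eigenvalue, as $k\to\infty$, to paths in the zero set of $a$. A bounded linear gain, however, never extinguishes a positive solution. Paths that avoid moving sets are also the subject of the evasion problem for sensor networks [12], [13].

We show that this evasion problem governs finite-time stabilization by the sign feedback. Think of an evader who knows the motion of the actuators and moves continuously in the domain at any speed. The feedback succeeds if every evader is caught, with a margin, and it fails if one escapes, with a margin. The contributions are the following.

- **Capture implies finite-time stability** (Theorem 3.3). The result includes perturbation rejection and a fixed-time version. Its proof uses no maximum principle, so it covers coercive systems of order $2m$ with bounded measurable coefficients.
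- **Escape prevents it** (Theorem 3.5) for scalar linear second-order equations. This yields an exact characterization of the compact sets all of whose neighborhoods are stabilizing (Corollary 3.6).
- **The amount of actuation** (Theorems 3.8 and 3.9). The heat equation in dimension $n$ needs on the order of $r^{1-n}$ moving balls of radius $r$, against $r^{-n}$ fixed ones. In a centrally symmetric convex planar domain of width $L$, the threshold for $N$ balls is exactly $2Nr=L$.
- **A fluid model** (Theorem 3.10). One arbitrarily thin moving strip, reading the sign of the vorticity, stops a planar viscous flow with bounded vorticity and a free-slip boundary condition.

The analytic tools are classical. They are local energy estimates for strong absorption [14], [15], De Giorgi's iteration, universal bounds of Keller–Osserman type [16], and quadratic barriers [17]. We connect them to the geometry through a weight that increases only inside the actuators (Lemma 3.2). This lemma is an elementary analytic relative of the duality in [13].

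### Notations

- $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $Q=(0,T)\times\Omega$, and $1_E$ is the indicator function of $E$.
- $\mathcal H=L^2(\Omega;\mathbb R^d)$ has norm $\|\cdot\|$. The norm of $H^k(\Omega;\mathbb R^d)$ is $\|\cdot\|_k$, and $\|\cdot\|_\infty$ is the essential supremum norm.
- For $s\in\mathbb R^d\setminus\{0\}$, $\operatorname{sign}(s)=\{s/|s|\}$. The set $\operatorname{sign}(0)$ is the closed unit ball.
- The space-time distance is $\max\{|t-t'|,|x-x'|\}$. For $K\subset\overline Q$, the set $K_\varepsilon$ consists of the points of $\overline Q$ at distance less than $\varepsilon$ from $K$.

## II. Problem Statement

Let $\mathcal O\subset[0,\infty)\times\overline\Omega$ be measurable. Its section $\omega(t)$ is the region occupied by the actuators at time $t$. We study

$$
\dot y+A(t)y+F(y)=1_{\mathcal O}\,(u+f),\qquad y(0)=y_0\in\mathcal H. \tag{1}
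$$

Here $f\in L^\infty((0,\infty)\times\Omega;\mathbb R^d)$ is an unknown matched perturbation. The operator $A(t):V\to V'$ is associated with the form

$$
a(t;y,z)=\sum_{|\alpha|,|\beta|\le m}\int_\Omega A_{\alpha\beta}(t,x)D^\beta y\cdot D^\alpha z\,dx,
$$

where $m\ge1$ and $V$ is $H_0^m(\Omega;\mathbb R^d)$ or $H^m(\Omega;\mathbb R^d)$. The feedback is

$$
u(t,x)\in-\rho\operatorname{sign}(y(t,x))-\kappa|y(t,x)|^{\mu}y(t,x),\qquad (t,x)\in\mathcal O, \tag{2}
$$

with $\rho>0$, $\kappa\ge0$ and $0<\mu\le2/n$. For $\kappa=0$ it is the bounded law of [1], restricted to $\mathcal O$. We write

$$
\gamma=\rho-\|f\|_\infty .
$$

**Definition 1.** An *evader* is a continuous map $\xi:[0,T]\to\Omega$. A compact set $K\subset\overline Q$ is *capturing* if the graph of every evader meets $K$.

For example, a hyperplane that crosses $\Omega$ once traces a capturing set. Our assumptions, with constants $\Lambda,\nu>0$ and $c\ge0$, are as follows.

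- $(\mathbf H_1)$ The matrices $A_{\alpha\beta}$ are measurable and bounded by $\Lambda$, and $a(t;z,z)\ge\nu\|z\|_m^2-c\|z\|^2$ for all $z\in V$.
- $(\mathbf H_2)$ The map $F:\mathcal H\to\mathcal H$ is continuous and bounded on bounded sets, and $F+cI$ is monotone. Moreover, $F(z)\cdot z\ge-c|z|^2$ a.e. in $\Omega$, for every $z\in\mathcal H$.
- $(\mathbf H_3)$ There are a capturing set $K$ and $\varepsilon>0$ such that $K_\varepsilon\subset\mathcal O$.

**Remark 1.** Assumption $(\mathbf H_3)$ replaces the coercivity of $BB^*$. It allows $\omega(t)$ to have arbitrarily small measure at all times. The pointwise inequality in $(\mathbf H_2)$ holds for the nonlinearities of [1], which are nonnegative scalar multiples of the state.

We will use the standard parabolic embedding

$$
\|w\|_{L^q(Q)}^2\le C\Big(\sup_{t\le T}\|w(t)\|^2+\int_0^T\|w\|_1^2\,dt\Big),\qquad q=2+\frac4n. \tag{3}
$$

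## III. Main Results

### A. Finite-time stabilization under the capture condition

A *solution* of (1)–(2) is a function $y\in C([0,\infty);\mathcal H)\cap L^2_{\rm loc}([0,\infty);V)$ that satisfies (1) in $L^2_{\rm loc}([0,\infty);V')$ for a measurable selection $u$ in (2). Since $2(1+\mu)\le q$, this selection is square integrable on bounded time intervals.

**Theorem 3.1.** *Under $(\mathbf H_1)$ and $(\mathbf H_2)$, the system (1)–(2) has a unique solution for every $y_0\in\mathcal H$.*

*Proof.* The maps $b(s)=\rho\operatorname{sign}(s)+\kappa|s|^\mu s$ on $\mathbb R^d$ and $P=F+cI$ on $\mathcal H$ are maximal monotone [18]. Applying the inequality of $(\mathbf H_2)$ to $\tau z$ and letting $\tau\downarrow0$ gives $F(0)=0$. The Yosida approximations $b_\lambda$ and $P_\lambda$ are therefore Lipschitz, monotone and zero at the origin. They satisfy $|b_\lambda(s)|\le\rho+\kappa|s|^{1+\mu}$ and $\|P_\lambda z\|\le\|Pz\|$.

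Lions' linear theory [19] and a Picard iteration give a solution of

$$
\dot y_\lambda+A(t)y_\lambda+P_\lambda y_\lambda-cy_\lambda+1_{\mathcal O}b_\lambda(y_\lambda)=1_{\mathcal O}f,\qquad y_\lambda(0)=y_0,
$$

on any interval $[0,T]$. Testing with $y_\lambda$ bounds it in $C([0,T];\mathcal H)\cap L^2(0,T;V)$. By (3), both $b_\lambda(y_\lambda)$ and $P_\lambda y_\lambda$ are bounded in $L^2(Q)$.

The Yosida approximations of any maximal monotone operator $\mathcal M$ satisfy

$$
\langle \mathcal M_\lambda z-\mathcal M_{\lambda'}z',z-z'\rangle\ge-(\lambda+\lambda')\|\mathcal M_\lambda z\|\,\|\mathcal M_{\lambda'}z'\|.
$$

By Gronwall's lemma, $(y_\lambda)$ is thus a Cauchy family in $C([0,T];\mathcal H)\cap L^2(0,T;V)$ as $\lambda\to0$. Maximal monotone graphs are strongly–weakly closed, so the limit is a solution. Uniqueness follows from monotonicity and Gronwall's lemma. ∎

The next lemma turns the capture condition into a weight for a Lyapunov functional.

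**Lemma 3.2.** *Let $K$ be capturing and $\varepsilon>0$. There is $\phi\in C^\infty(\overline Q;[0,1])$ such that $\phi(0,\cdot)=0$, $\phi(T,\cdot)=1$, and*

$$
\nabla_x\phi=0,\qquad \partial_t\phi\le0\qquad\text{on }\overline Q\setminus K_\varepsilon .
$$

*Proof.* Let $R$ be the set of $(t,x)\in\mathbb R\times\Omega$ for which some continuous path $(-\infty,t]\to\Omega$ ends at $x$ and has a graph disjoint from $K$. The end of such a path can be redirected inside a small cylinder that avoids $K$, so $R$ is open. Put $\chi=1-1_R$. Then $\chi=0$ for $t<0$. Since $K$ is capturing, $\chi=1$ for $t\ge T$.

Set $e=\varepsilon/4$. As $\Omega$ is Lipschitz, there is $\delta\in(0,e)$ such that any two points of $\Omega$ closer than $4\delta$ are joined in $\Omega$ by an arc of diameter less than $e$. Let $(t_0,x_0)\in\mathbb R\times\overline\Omega$ be at distance at least $3e$ from $K$, and set

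$$
U=(t_0-2\delta,t_0+2\delta)\times(B(x_0,2\delta)\cap\Omega).
$$

Take $(t,x)\in U\cap R$ and $(t',x')\in U$ with $t'>t$. We can continue a path ending at $(t,x)$ along an arc from $x$ to $x'$ that stays within $2\delta+e<3e$ of $x_0$. Hence $(t',x')\in R$. Because $R$ is open, the same holds for $t'=t$. Thus, on $U$, the function $\chi$ is independent of $x$ and nonincreasing in $t$.

Let $j$ be a smooth probability density supported in $[-\delta,\delta]$. Let $J$ be smooth, positive in $B(0,\delta)$ and zero elsewhere. Define

$$
\psi(t,x)=\frac{\int_{\mathbb R}\int_\Omega\chi(t-s,z)\,j(s)J(x-z)\,dz\,ds}{\int_\Omega J(x-z)\,dz}.
$$

This function is smooth on $\mathbb R\times\overline\Omega$, with values in $[0,1]$. It equals $0$ for $t\le-\delta$ and $1$ for $t\ge T+\delta$. Near each point $(t_0,x_0)$ as above, it is independent of $x$ and nonincreasing in $t$. Finally, take $\phi(t,x)=\psi\big(t+\delta(2t/T-1),x\big)$. This change of time is increasing and moves points by less than $e$, so $\phi$ has the required properties. ∎

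The following is our main result. We use the convention $\kappa^{-1/\mu}=\infty$ when $\kappa=0$.

**Theorem 3.3.** *Assume $(\mathbf H_1)$–$(\mathbf H_3)$. There is $C_*>0$, depending only on $\Omega,m,d,\Lambda,\nu,c,\mu,T,K,\varepsilon$, with the following property. If $\gamma>0$ and*

$$
\gamma\ \ge\ C_*\min\big\{\|y_0\|,\ \kappa^{-1/\mu}\big\}, \tag{4}
$$

*then the solution of (1)–(2) satisfies $\|y(t)\|\le e^{2cT}\|y_0\|$ for all $t\ge0$, and*

$$
y(t)=0\qquad\text{for all }t\ge T.
$$

*In particular, for any $\rho>\|f\|_\infty$ and $\kappa\ge(C_*/\gamma)^\mu$, every initial state is brought to rest by time $T$.*

*Proof.* Below, $C$ depends only on the quantities listed in the statement. By (2),

$$
(u+f)\cdot y\le-W(y)\quad\text{in }\mathcal O,\qquad\text{where } W(y)=\gamma|y|+\kappa|y|^{2+\mu}.
$$

Let $\theta\in C^\infty(\overline Q;[0,1])$. Testing (1) with $\theta^2y$ and using $(\mathbf H_1)$, $(\mathbf H_2)$, we get

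$$
\frac12\frac d{dt}\|\theta y\|^2+\nu\|\theta y\|_m^2+\int_{\omega(t)}\theta^2W(y)\,dx\le2c\|\theta y\|^2+I_\theta(t), \tag{5}
$$

where

$$
I_\theta=\int_\Omega\theta\,\partial_t\theta\,|y|^2dx+a(t;\theta y,\theta y)-a(t;y,\theta^2y).
$$

For $\theta=1$, inequality (5) holds for all times and gives $\|y(t)\|\le e^{2c(t-s)}\|y(s)\|$ for $t\ge s$. It therefore suffices to prove that $y(T)=0$.

Take $\phi$ from Lemma 3.2, with $\varepsilon/3$ in place of $\varepsilon$. For $0\le s<1$, let $Q_s=\{\phi>s\}$ and

$$
E(s)=\sup_{0\le t\le T}\int_{\{\phi(t,\cdot)>s\}}|y(t)|^2dx+\iint_{Q_s}\sum_{|\alpha|\le m}|D^\alpha y|^2+\iint_{Q_s\cap\mathcal O}W(y).
$$

The function $E$ is nonincreasing. From $\phi(T,\cdot)=1$ and from (5) with $\theta=1$,

$$
\|y(T)\|^2\le E(s)\le C\|y_0\|^2. \tag{6}
$$

*Step 1: All error terms are located inside the actuators.* Fix $0\le s<s'<1$ and put $\delta=(s'-s)/2$. Let $h$ be a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\zeta\in C^\infty(\overline Q;[0,1])$ equal $1$ on $K_{2\varepsilon/3}$ and $0$ outside $K_\varepsilon$. Set

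$$
\theta=h\Big(\frac{\phi-s-\delta}{\delta}\Big),\qquad w=\zeta\,h\Big(\frac{\phi-s}{\delta}\Big)\,y .
$$

Then $\theta(0,\cdot)=0$, and $\theta=1$ on $Q_{s'}$. The function $w$ vanishes outside $Q_s\cap\mathcal O$, and $|w|\le|y|$. It equals $y$ on the relatively open set $S=K_{2\varepsilon/3}\cap Q_{s+\delta}$. Outside $S$ we have $\partial_t\theta\le0$, and all spatial derivatives of $\theta$ vanish.

Expand $a(t;\theta y,\theta y)-a(t;y,\theta^2y)$ by the Leibniz rule. The terms in which no derivative falls on $\theta$ cancel. Every other term vanishes outside $S$ and has a coefficient bounded by $C\delta^{-2m}$. In each of them, one of the two factors involving $y$ has order at most $m-1$. By Sobolev interpolation,

$$
I_\theta\le C\delta^{-2m}\|w\|_m\|w\|_{m-1}\le C\delta^{-2m}\|w\|_m^{2-\frac1m}\|w\|^{\frac1m}.
$$

Also $\int_0^T\|w\|_m^2dt\le C\delta^{-2m}E(s)$. Applying Gronwall's lemma to (5), and Hölder's inequality in time, we obtain

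$$
E(s')\le C\delta^{1-4m}E(s)^{1-\frac1{2m}}Z^{\frac1{2m}},\qquad Z=\iint_Q|w|^2. \tag{7}
$$

*Step 2: The superlinear term gives a bound independent of $y_0$.* Suppose that $\kappa>0$. Hölder's inequality yields $Z\le C(E(s)/\kappa)^{2/(2+\mu)}$. With $X(s)=\kappa^{2/\mu}E(s)$, estimate (7) becomes

$$
X(s')\le C(s'-s)^{-4m}X(s)^{\vartheta},\qquad\vartheta=1-\frac{\mu}{2m(2+\mu)}\in(0,1).
$$

Use this with $s'=2^{-j}$ and $s=2^{-j-1}$, for $j=1,\dots,k$. We find

$$
X(1/2)\le X(0)^{\vartheta^k}\prod_{j=1}^k\big(C2^{4mj}\big)^{\vartheta^{j-1}}.
$$

The product converges as $k\to\infty$, and $X(0)$ is finite. Hence $X(1/2)\le C$. Together with (6), this gives, for every $\kappa\ge0$,

$$
E(1/2)\le C\min\{\|y_0\|^2,\kappa^{-2/\mu}\}. \tag{8}
$$

*Step 3: The sign term turns a small energy into zero.* We have $\|w\|_{L^1(Q)}\le E(s)/\gamma$. By (3), $\|w\|_{L^q(Q)}^2\le C\delta^{-2}E(s)$. Hölder's inequality then gives

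$$
Z\le\|w\|_{L^1(Q)}^{\frac4{n+4}}\,\|w\|_{L^q(Q)}^{\frac{2n+4}{n+4}}\le C\delta^{-2}E(s)\Big(\frac{E(s)}{\gamma^2}\Big)^{\frac2{n+4}}.
$$

Put $s_j=\frac34-2^{-j-2}$ and $Y_j=E(s_j)/\gamma^2$ for $j\ge0$. From (7),

$$
Y_{j+1}\le C_1\,2^{4mj}\,Y_j^{1+\sigma},\qquad\sigma=\frac1{m(n+4)}.
$$

If $C_1Y_0^\sigma\le2^{-4m/\sigma}$, induction gives $Y_j\le2^{-4mj/\sigma}Y_0$. By (4) and (8), $Y_0\le C/C_*^2$, so this condition holds when $C_*$ is large enough. Then $E(3/4)=0$, and (6) gives $y(T)=0$. ∎

For a dissipative plant and a periodic motion, the condition $\rho>\|f\|_\infty$ of [1] is enough on its own.

**Corollary 3.4.** *Assume $(\mathbf H_1)$–$(\mathbf H_3)$ and $\omega(t+T)=\omega(t)$. Assume also that $a(t;z,z)+\langle F(z),z\rangle\ge\lambda\|z\|^2$ on $V$, for some $\lambda>0$. Let $\kappa=0$ and $\rho>\|f\|_\infty$. Then (1)–(2) is globally finite-time stable, with settling time at most*

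$$
2T+\frac1\lambda\log^+\frac{C_*\|y_0\|}{\rho-\|f\|_\infty}.
$$

*Proof.* Testing with $y$ gives $\|y(t)\|\le e^{-\lambda t}\|y_0\|$. Let $j\ge0$ be the least integer such that $C_*e^{-\lambda jT}\|y_0\|\le\gamma$. Apply Theorem 3.3 on $[jT,(j+1)T]$, where the constant $C_*$ is unchanged. ∎

**Remark 2.** The constant $C_*$ depends on the plant only through its bounds, and on $\mathcal O$ only through $K$ and $\varepsilon$. The coefficients and the exact positions of the actuators need not be known. A given fixed actuator cannot in general handle this class of plants, whatever the control law. Indeed, for $n\ge3$ there are uniformly elliptic operators in divergence form with a compactly supported eigenfunction [20], and an actuator outside its support does not affect that mode.

### B. Necessity of the capture condition

In this subsection the plant is scalar, linear, of second order and unperturbed:

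$$
d=m=1,\qquad V=H_0^1(\Omega),\qquad F=0,\qquad f=0. \tag{9}
$$

**Theorem 3.5.** *Assume $(\mathbf H_1)$ and (9). Suppose that the graph of some evader is disjoint from $\overline{\mathcal O}$. If $y_0>0$ a.e., then $y(T)\ne0$ for all $\rho>0$ and $\kappa\ge0$.*

*Proof.* Since $uy\le0$, testing with $\min\{y,0\}$ and applying Gronwall's lemma shows that $y\ge0$.

The graph of the evader $\xi$ is compact. Hence there are $\delta>0$ and $0=t_0<\dots<t_k=T$ such that the balls $B_j=B(\xi(t_j),\delta)$ satisfy

$$
B_j\subset\Omega,\qquad B_j\cap B_{j+1}\ne\emptyset,\qquad([t_j,t_{j+1}]\times B_j)\cap\mathcal O=\emptyset .
$$

In each of these cylinders, $y$ is a nonnegative weak solution of the uncontrolled equation, continuous in time with values in $L^2$. By the Harnack inequality [21], if such a solution is not identically zero on $B_j$ at time $t_j$, then it is positive on $B_j$ at time $t_{j+1}$. Since consecutive balls overlap, induction gives $y(T)>0$ on $B_{k-1}$. ∎

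The proof uses only the inequality $uy\le0$. No other feedback with this pointwise sign property can therefore do better.

**Corollary 3.6.** *For a compact set $K\subset\overline Q$, the following are equivalent.*

1. *$K$ is capturing.*
2. *For every $\varepsilon>0$, the conclusion of Theorem 3.3 holds with $\mathcal O=K_\varepsilon$, for every plant satisfying $(\mathbf H_1)$ and $(\mathbf H_2)$.*
3. *For every $\varepsilon>0$, the unperturbed Dirichlet heat equation with $\mathcal O=K_\varepsilon$ satisfies $y(T)=0$ for some gains and some $y_0>0$.*

*Proof.* Theorem 3.3 shows that 1 implies 2, and 2 implies 3 by taking $\rho$ large. If an evader avoids $K$, then it avoids $\overline{K_\varepsilon}$ for small $\varepsilon$. By Theorem 3.5, statement 3 then fails. ∎

### C. Application: Heat equation

Consider the feedback (2) in

$$
y_t-\Delta y=1_{\mathcal O}(u+f)\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega. \tag{10}
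$$

For bounded initial states, the gain can be given explicitly.

**Proposition 3.7.** *Let $K\subset[\tau,T]\times\overline\Omega$ be capturing, with $\tau>0$. Suppose that $\mathcal O$ contains $(t_0-\tau,t_0)\times(B(x_0,\varepsilon)\cap\Omega)$ for every $(t_0,x_0)\in K$. If*

$$
\rho\ge\|f\|_\infty+\|y_0\|_\infty\Big(\frac1\tau+\frac{2n}{\varepsilon^2}\Big),
$$

*then the solution of (10), (2) vanishes for $t\ge T$.*

*Proof.* Let $M=\|y_0\|_\infty$. Testing the equations for $\pm y$ with $(\pm y-M)^+$ gives $|y|\le M$. The right-hand side of (10) is then bounded, so $y$ is continuous on $(0,T]\times\overline\Omega$.

Fix $(t_0,x_0)\in K$. For $t_0-\tau\le t\le t_0$, set

$$
\Upsilon(t,x)=M\Big(\frac{t_0-t}\tau+\frac{|x-x_0|^2}{\varepsilon^2}\Big).
$$

The function $(y-\Upsilon)^+$ vanishes at $t=t_0-\tau$, on $\partial\Omega$, and outside $B(x_0,\varepsilon)$. Where it is positive, we have $y>0$, and hence $y_t-\Delta y\le-\gamma\le\Upsilon_t-\Delta\Upsilon$. Testing with $(y-\Upsilon)^+$ gives $y\le\Upsilon$. Likewise $-y\le\Upsilon$. Thus $y=0$ on $K$.

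Given $\eta>0$, choose $e>0$ such that $|y|<\eta$ on $K_e$. Take the weight $\phi$ of Lemma 3.2 for $K_e$. Wherever $y>\eta$, we have $\nabla\phi=0$ and $\partial_t\phi\le0$. Testing with $\phi\,(y-\eta)^+$ therefore shows that $\int_\Omega\phi\,((y-\eta)^+)^2dx$ is nonincreasing. It is zero at $t=0$, so $y(T)\le\eta$. In the same way $y(T)\ge-\eta$. Hence $y(T)=0$, and $y$ remains zero because $\|y(t)\|$ is nonincreasing. ∎

With full actuation, take $K=\{T\}\times\overline\Omega$ and $\tau=T$, and let $\varepsilon\to\infty$. This recovers the settling-time bound $\|y_0\|_\infty/(\rho-\|f\|_\infty)$ of [1].

For a moving example, let $\Omega\subset\{0<x_1<L\}$. Use the strip $|x_1-\ell(t)|<r$, where $\ell(t)=V_0t-r/2$. Proposition 3.7 applies to $K=\{x_1=\ell(t)\}$, with $\varepsilon=r/2$ and $\tau=r/(2V_0)$. The state vanishes at time $T=(L+r/2)/V_0$ as soon as

$$
\rho\ge\|f\|_\infty+\|y_0\|_\infty\Big(\frac{2V_0}r+\frac{8n}{r^2}\Big).
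$$

Now let $N$ actuators of radius $r$ follow continuous paths $p_i:[0,\infty)\to\mathbb R^n$, so that

$$
\omega(t)=\overline\Omega\cap\bigcup_{i=1}^NB(p_i(t),r).
$$

The largest distance from their centers that an evader can keep is

$$
r_*(T)=\sup_{\xi}\ \min_{0\le t\le T}\ \min_{1\le i\le N}|\xi(t)-p_i(t)| .
$$

This quantity is nonincreasing in $T$. Let $r_\infty$ be its limit as $T\to\infty$.

**Theorem 3.8.** *For (10), (2) with these actuators, the following hold.*

1. *If $r>r_*(T)$, the conclusion of Theorem 3.3 holds.*
2. *If $r<r_*(T)$, $f=0$ and $y_0>0$, then $y(T)\ne0$ for all gains.*
3. *Suppose that the paths have a common period and that $\kappa=0$. If $r>r_\infty$, the system is globally finite-time stable for every $\rho>\|f\|_\infty$. If $r<r_\infty$ and $f=0$, no positive initial state ever reaches zero.*

*Proof.* The compact set $\{(t,x)\in\overline Q:\min_i|x-p_i(t)|\le r_*(T)\}$ is capturing. If $r>r_*(T)$, it lies in the relatively open set $\mathcal O$, so $(\mathbf H_3)$ holds. If $r<r_*(T)$, some evader avoids $\overline{\mathcal O}$, and Theorem 3.5 applies.

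If $r>r_\infty$, choose a multiple $T$ of the period with $r>r_*(T)$. Corollary 3.4 then applies, by Poincaré's inequality. If $r<r_\infty$, statement 2 applies for every $T$. ∎

It remains to find how small a good choice of paths can make $r_*(T)$.

**Theorem 3.9.** *Let $T>0$.*

1. *If $\Omega\subset\mathbb R\times(0,L)^{n-1}$ and $k\ge1$ is an integer, there are $N=k^{n-1}$ paths with $r_*(T)\le\sqrt{n-1}\,L/(2k)$.*
2. *If $n\ge2$ and $\Omega$ contains an open cube of side $l$, then any $N$ paths satisfy $r_*(T)\ge\frac l2(2nN)^{-1/(n-1)}$.*
3. *If $n=2$ and $\Omega$ contains an open disc of radius $R$, then any $N$ paths satisfy $r_*(T)\ge R/N$.*

*In particular, for a centrally symmetric convex planar domain of minimal width $L$, the least value of $r_*(T)$ over all choices of $N$ paths is $L/(2N)$.*

*Proof.* For statement 1, divide $(0,L)^{n-1}$ into $k^{n-1}$ equal cubes, with centers $g_i$. Take $p_i(t)=(\ell(t),g_i)$, where $\ell$ is continuous and $\ell(0)\le x_1\le\ell(T)$ on $\Omega$. Every evader satisfies $\xi_1(t)=\ell(t)$ at some time. At that time it is within half a diagonal of some center.

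For statements 2 and 3, fix $r<r'$ below the claimed bound. Choose $0=t_0<\dots<t_J=T$ so that $|p_i(t)-p_i(t_j)|<r'-r$ on $[t_j,t_{j+1}]$, for all $i$. We will find connected open sets $G_j\subset\Omega$, disjoint from the closed balls $\overline B(p_i(t_j),r')$, such that $G_j\cap G_{j+1}\ne\emptyset$. An evader can then stay in $G_j$ during $[t_j,t_{j+1}]$. This proves $r_*(T)\ge r$.

*The cube.* Choose $x$ and $z$ independently and uniformly in the cube. Join them by changing one coordinate at a time. Each of the $n$ segments lies on a uniformly distributed line parallel to an edge. That line meets one of the balls with probability at most $N(2r'/l)^{n-1}<1/(2n)$. The whole path thus avoids the balls with probability greater than $1/2$.

By Fubini's theorem, the cube minus the balls has a component $G_j$ with more than half of the volume of the cube. Any two such sets intersect.

*The disc.* Call it $D$. Two intersecting closed discs lie in one closed disc whose radius is at most the sum of theirs. Repeating this, we cover the $N$ balls by pairwise disjoint closed discs $D_k$ with radii $r_k$, where $\sum_kr_k\le Nr'<R$. Let $G_j=D\setminus\bigcup_kD_k$.

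This set is connected. Indeed, the segment between two of its points can be diverted along slightly larger circles around the $D_k$, and the intersection of a circle with $D$ is connected.

Each $D_k$ covers an arc of $\partial D$ of angle at most $2\arcsin(r_k/R)\le\pi r_k/R$. The discs thus cover less than half of $\partial D$. Some point of $\partial D$ is therefore uncovered at both steps $j$ and $j+1$, and $G_j$ meets $G_{j+1}$ near that point.

For the last assertion, such a domain lies in a strip of width $L$ and contains a disc of radius $L/2$. The bounds in statements 1 and 3 then coincide. ∎

**Remark 3.** On an interval, one moving actuator of any positive length is enough. In the unit disc, $N$ suitably moved actuators succeed if $Nr>1$, and no motion succeeds if $Nr<1$. In dimension $n$, the required number is of order $r^{1-n}$, so the actuated volume is $O(r)$. For fixed actuators, $r_*(T)$ is the covering radius, and the closed balls must cover all of $\Omega$.

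### D. Application: Planar Navier–Stokes equations

Let $\Omega\subset\mathbb R^2$ be smooth and simply connected, with outward normal $\mathbf n$. Consider

$$
\begin{cases}
v_t-\nu\Delta v+(v\cdot\nabla)v+\nabla\pi=(g,0),\quad\operatorname{div}v=0&\text{in }\Omega,\\
v\cdot\mathbf n=0,\quad\operatorname{curl}v=0&\text{on }\partial\Omega .
\end{cases} \tag{11}
$$

The actuator is the strip $\omega(t)=\{x\in\overline\Omega:|x_1-\ell(t)|<r\}$. Here $r>0$ is arbitrary, $\ell$ is continuous, and $\ell(0)\le x_1\le\ell(T)$ on $\Omega$. The force is

$$
g(t,x)=-\int_{-\infty}^{x_2}\big[1_{\mathcal O}(u+f)\big](t,x_1,s)\,ds,\qquad u\in-\rho\operatorname{sign}(\operatorname{curl}v). \tag{12}
$$

It is bounded, vanishes outside the strip, and uses measurements only in the strip.

**Theorem 3.10.** *Let $v_0$ be divergence free and tangent to $\partial\Omega$, with $\|\operatorname{curl}v_0\|_\infty\le M$. Let $\rho>\|f\|_\infty$. Then (11)–(12) has a unique solution with bounded vorticity. There is a constant $C_M$, independent of $v_0$, $\rho$ and $f$, such that $v(t)=0$ for $t\ge T$ whenever*

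$$
\rho\ge\|f\|_\infty+C_M\|\operatorname{curl}v_0\| .
$$

*If $\ell$ is also $2T$-periodic, the flow stops in finite time for every $\rho>\|f\|_\infty$.*

*Proof.* Put $y=\operatorname{curl}v$. Since $\Omega$ is simply connected, $v=\mathcal Ky:=\nabla^\perp\Delta_D^{-1}y$, where $\Delta_D$ is the Dirichlet Laplacian. The operator $\mathcal K$ is bounded on $L^2$ and on $L^\infty$. We understand (11)–(12) in its equivalent vorticity form

$$
y_t-\nu\Delta y+(\mathcal Ky)\cdot\nabla y=1_{\mathcal O}(u+f),\qquad y=0\text{ on }\partial\Omega. \tag{13}
$$

Take $z$ continuous in time with values in $L^2(\Omega)$ and with $|z|\le M$. Replace $\mathcal Ky$ by $\mathcal Kz$ in (13). The resulting form satisfies $(\mathbf H_1)$, with constants depending only on $\Omega$, $\nu$ and $M$. Theorem 3.1 gives a solution $y$. The drift is divergence free and $\gamma>0$, so testing with $(\pm y-M)^+$ gives $|y|\le M$.

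For two choices $z_1,z_2$, monotonicity and an integration by parts yield

$$
\frac12\frac d{dt}\|y_1-y_2\|^2+\nu\|\nabla(y_1-y_2)\|^2\le CM\|z_1-z_2\|\,\|\nabla(y_1-y_2)\|.
$$

Hence $z\mapsto y$ is a contraction on a time interval whose length depends only on $\Omega$, $\nu$ and $M$. Iterating gives a global solution, and the same estimate gives uniqueness.

The set $\{(t,x)\in\overline Q:x_1=\ell(t)\}$ is capturing, and $\mathcal O$ contains a neighborhood of it. We can thus apply Theorem 3.3 to (13), regarding $\mathcal Ky$ as a bounded coefficient. The drift contributes nothing to $a(t;z,z)$, so Corollary 3.4, with period $2T$, gives the last assertion. ∎

## IV. Conclusions

The sign feedback keeps its finite-time convergence and its rejection of matched perturbations when full actuation is replaced by the capture condition $(\mathbf H_3)$. This holds for coercive parabolic systems of any order with bounded measurable coefficients. For scalar linear second-order equations, one evader at a positive distance from the actuators rules it out. Choosing the actuators for the heat equation thus becomes a pursuit problem. We determined the least critical radius up to constants in every dimension, and exactly for centrally symmetric convex planar domains.

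Three questions are not settled here. The first is the borderline case $r=r_*(T)$. The second is whether capture is necessary for systems without a maximum principle. The third is velocity feedback for fluids with the no-slip condition, where the nonlocal pressure prevents the localization used in Theorem 3.3.
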